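\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\aeff}{\alpha_{\rm eff}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{Understanding Sharpness-Aware Minimization\\ up to the Critical Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) generalizes best when its weight perturbations are computed on few examples. Andriushchenko and Flammarion explained this for diagonal linear networks by showing that SAM shrinks the effective initialization. Their theorem assumes convergence, is first order in the radius $\rho$, and compares batch sizes heuristically. We analyze the same dynamics without expanding in $\rho$. For a class of problems with $\pm1$ features and for \emph{every} initialization scale $\alpha$, we prove that per-example SAM converges for all $\rho$ below a finite critical radius, and that its effective initialization takes every value in $(0,\alpha]$ on this range. Approaching the critical radius therefore yields minimum $\ell_1$-norm interpolation. For random features and sparse signals without dominant entries, per-example SAM reaches arbitrarily small test error from $O(k\log d)$ samples. From a large initialization, gradient flow does asymptotically no better than the zero predictor, and neither does full-batch SAM over a polynomially wider range of radii. Finally, we prove power laws for the effective initialization and, for arbitrary data and batch size, an unconditional small-radius theorem with an explicit remainder.
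\end{abstract}

\section{Introduction}

An overparametrized network can fit its training set in many ways, and the optimizer decides which fit is returned. SAM \citep{foret} influences this choice by evaluating gradients at adversarially perturbed weights. Its benefit grows as the number $m$ of examples sharing a perturbation decreases, which is known as the effect of $m$-sharpness.

\citet{af} gave a theoretical account of this effect for diagonal linear networks. If the SAM flow converges to an interpolator, it selects the one that gradient flow would select from a modified initialization $\alpha\odot e^{-\rho\Delta+O(\rho^2)}$. An informal calculation suggests that $\Delta$ is $n$ times larger for $m=1$ than for $m=n$. This identifies the direction in which SAM moves the solution. It leaves open how far SAM can move it, and whether $1$-SAM can learn a problem on which $n$-SAM fails.

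We address these questions for the same flow, with a constant radius. Our contributions are the following:
\begin{itemize}
\item Under explicit conditions on a $\pm1$ design, we prove that from any initialization scale the effective initialization of $1$-SAM tends to \emph{zero} at a finite critical radius (Theorem~\ref{thm:main}).
\item We deduce a separation in test error between $1$-SAM on one side, and $n$-SAM and gradient flow on the other, at the sample size of compressed sensing (Theorem~\ref{thm:sep}).
\item For every $\pm1$ design we prove convergence up to a radius that does not depend on $\alpha$ and is sharp for one-sparse signals. In this range $1$-SAM raises a small $\alpha$ to a power greater than one (Theorem~\ref{thm:power}).
\item For arbitrary data, every $m$ and an explicit range of small radii, we remove the convergence assumption of \citet{af}, bound the remainder, and prove the $1/m$ scaling on near-orthogonal inputs (Theorem~\ref{thm:small}).
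\end{itemize}

\section{Background on SAM for Diagonal Linear Networks}

\para{Related work.}
\citet{woodworth} determined how the initialization controls the implicit bias of gradient flow on diagonal networks. \citet{pesme} and \citet{even} showed that stochasticity and finite step sizes reduce the effective initialization. We borrow from them the use of a Bregman divergence to prove convergence and to estimate the integral of the loss. \citet{even} also found a dependence on the batch size that parallels Theorem~\ref{thm:small}. Large step sizes are studied further by \citet{nacson} and \citet{sanyal}.

For SAM on this model, the closest work is \citet{af}, followed by the analysis of full-batch finite-difference gradient regularization by \citet{karakida}. \citet{clara} treat Gaussian weight perturbations, which induce an explicit penalty. \citet{moon} treat normalized SAM with the logistic loss, where the weights can collapse to zero. Attraction of SAM to saddle points was shown by \citet{kim}. Sparse recovery from a large initialization is known for SGD with label noise \citep{li}, and normalized $1$-SAM follows a similar slow drift along the set of minimizers \citep{wen}. Those mechanisms use perturbations that persist at zero loss. Unnormalized SAM, which we study, stops at every interpolator, and \citet{dai} show that it drifts little in several models. We know of no earlier recovery guarantee for it from a large initialization.

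\para{The model.}
Let $X\in\R^{n\times d}$ have rows $x_i$ and columns $X_j$, and let $y\ne0$ lie in its range. Functions of vectors act entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. For $w=(w_+,w_-)\in\R^{2d}$ put
\[
\beta=w_+^2-w_-^2,\qquad r=y-X\beta,\qquad L_S(w)=\frac1{4|S|}\sum_{i\in S}r_i^2,\qquad L=L_{\{1,\dots,n\}}.
\]
The $m$-SAM flow with radius $\rho\ge0$ is
\begin{equation}\label{eq:flow}
\dot w=-\E_S\,\nabla L_S\big(w+\rho\nabla L_S(w)\big),\qquad w_+(0)=w_-(0)=\alpha\in\R^d_{>0},
\end{equation}
where $S$ is a uniform subset of size $m$. The cases $m=1$ and $m=n$ are the flows of \citet{af}, up to a constant factor in the convention for $\rho$. A scalar $\alpha$ stands for $\alpha\mathbf 1$. We call $X$ a \emph{sign design} if all its entries are $\pm1$.

\para{The effective initialization.}
Gradient flow ($\rho=0$) selects \citep{woodworth}
\[
\beta^\alpha=\mathop{\rm arg\,min}_{X\beta=y}\phi_\alpha(\beta),\qquad
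\phi_\alpha(\beta)=\sum_j\Big[\beta_j\arcsinh\frac{\beta_j}{2\alpha_j^2}-\sqrt{\beta_j^2+4\alpha_j^4}+2\alpha_j^2\Big].
\]
We call $\rho$ \emph{regular} if the solution of (\ref{eq:flow}) is global and bounded and $\int_0^\infty L\,dt<\infty$. For regular $\rho$ the weights converge, and $\beta$ tends to $\beta^{\aeff(\rho)}$, where $\aeff(\rho)=\lim_{t\to\infty}(w_+\odot w_-)^{1/2}>0$ (Lemma~\ref{lem:limit}). We write
\[
\rho_c=\inf\{\rho\ge0:\rho\text{ is not regular for $1$-SAM}\},\qquad B=\min_{X\beta=y}\|\beta\|_1,\qquad Y=\|y\|_\infty .
\]

\section{Limitations of the First-Order Understanding of SAM}

\para{An expansion at $\rho=0$ does not give recovery.}
For large $\alpha$, $\beta^\alpha$ is close to the minimum $\ell_2$-norm interpolator. Recovering a sparse vector to arbitrary accuracy requires $\log(\alpha/\aeff)$ to become arbitrarily large. A first-order formula carries no information on this regime.

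\para{Convergence cannot be taken for granted.}
The flow fails to interpolate when $\rho$ is too large (Theorem~\ref{thm:power}). Moreover, a large ascent step can reverse the sign of a residual, so that the descent step pushes the prediction the wrong way. A priori, convergence could thus break down while $\aeff$ is still large. Our main task is to rule this out.

\section{Generalization Benefits of SAM at Large Radii}

We first describe the solutions of $1$-SAM on the whole interval $[0,\rho_c)$. We then compare them with those of $n$-SAM on random data.

\subsection{The Critical Radius of $1$-SAM}

Let $X$ be a sign design with $n\le d$. The flow is invariant under $(y,w^2,\rho,t)\mapsto(\sigma y,\sigma w^2,\rho/\sigma,t/\sigma)$, so we normalize $\|y\|=\sqrt n$. We assume that for some $P\ge1$:
\begin{description}
\item[(A1)] (No dominant feature). $\|X^\top y\|_\infty\le P\sqrt n$.
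\item[(A2)] (Near isometry). $\big|\|Xh\|-\sqrt n\|h\|\big|\le P\|h\|_1$ for all $h\in\R^d$.
\item[(A3)] (Enough samples). $10^4P^{5/2}Y^2\le n^{1/4}$.
\end{description}
None of these conditions involves $\alpha$ or the trajectory.

\begin{theorem}\label{thm:main}
Assume \textbf{(A1--A3)} and let $\alpha>0$ be arbitrary. Then
\[
0<\rho_c\le\max\{1/Y,\ 60P^{3/2}n^{-3/4}d\alpha^2\}.
\]
For every $\rho<\rho_c$, $1$-SAM converges to $\beta^{\aeff(\rho)}$, where $\aeff(\rho)$ is a scalar. The function $\aeff$ is continuous, maps $[0,\rho_c)$ onto $(0,\alpha]$, and satisfies
\[
\lim_{\rho\uparrow\rho_c}\aeff(\rho)=0,\qquad \lim_{\rho\uparrow\rho_c}\|\beta^{\aeff(\rho)}\|_1=B .
\]
\end{theorem}

The proof is in App.~\ref{app:main}. We make three remarks:
\begin{itemize}
\item The solutions of $1$-SAM with $\rho<\rho_c$ are exactly the solutions of gradient flow from all scales in $(0,\alpha]$. Tuning the radius can fully replace a small initialization.
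\item On a sign design, $1$-SAM reweights the residuals and adds a weight decay proportional to the reweighted loss. If the reweighting factors stay bounded below, convergence can fail only through an infinite total amount of decay.
\item The main step is to bound these factors at radii that grow with $d\alpha^2$. We show that one scalar, the correlation of the rescaled residual with $y$, has a level that can only be crossed upwards, and that below this level it controls the entire residual.
\end{itemize}

\subsection{Provable Separation between $1$-SAM and $n$-SAM}

For uniform inputs on $\{\pm1\}^d$ and labels $\ip{\beta^*,x}$, the mean squared test error of $\beta$ is $\|\beta-\beta^*\|^2$.

\begin{theorem}\label{thm:sep}
There are absolute constants $C,c>0$ with the following property. Let $X$ have independent uniform $\pm1$ entries and let $y=X\beta^*$, where $\beta^*$ is a fixed $k$-sparse unit vector. Suppose that
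\[
Ck\log d\le n\le d,\qquad \log d+n\|\beta^*\|_\infty^2\le n^{1/6}.
\]
With probability at least $1-C/n$, the following hold for all $\alpha>0$.
\begin{itemize}
\item[(i)] We have $0<\rho_c\le C(1+d\alpha^2n^{-5/8})$, and the limit of $1$-SAM tends to $\beta^*$ as $\rho\uparrow\rho_c$.
\item[(ii)] If $d\ge n^2$ and $d\alpha^2\ge2n$, then for every $0\le\rho\le c\,d\alpha^2n^{-1/3}$, $n$-SAM converges to an interpolator with test error at least $1-C\sqrt{n/d}$.
\end{itemize}
\end{theorem}

The proof is in App.~\ref{app:sep}. For example, take $\alpha=1$ and let $\beta^*$ have $k$ entries of equal magnitude, with $C'\log^5d\le k\le d^{1/3}$ and $C'$ and $d$ large. Both parts apply with $n=\lceil Ck\log d\rceil$. Any prescribed positive test error is then achieved by $1$-SAM on an open interval of radii. Gradient flow has test error at least $1-o(1)$, and so does $n$-SAM at every radius up to a constant times $n^{7/24}\rho_c$.

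\section{Convergence of SAM at Explicit Radii}

The radius $\rho_c$ is defined implicitly. Here we give explicit ranges of convergence and quantify the bias within them. Assumptions \textbf{(A1--A3)} are not needed, and the proofs are in App.~\ref{app:conv}.

\subsection{A Power Law for Sign Designs}

Let $B_0=\|y\|^2/\|X^\top y\|_\infty$. H\"older's inequality gives $B_0\le B$.

\begin{theorem}\label{thm:power}
Let $X$ be any sign design. If $0<\rho<1/B$, then $\rho$ is regular for $1$-SAM for every $\alpha>0$. For all sufficiently small $\alpha$,
\[
c\,\alpha^{1/(1-\rho B)}\le\aeff(\rho)\le C\,\alpha^{1/(1-\rho B_0)},
\]
where $c,C>0$ depend only on $X,y,\rho$. If $\rho>1/B_0$ and $\alpha$ is sufficiently small, the loss stays bounded away from zero.
\end{theorem}

For a one-sparse signal $B_0=B$, so both the threshold and the exponent are exact. For a random sign design and a $k$-sparse signal with equal magnitudes, Eq.~(\ref{eq:random}) gives $B_0/B\ge1-O(\sqrt{k\log d/n})$ with high probability.

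\subsection{Arbitrary Data and Batch Sizes}

Now let $X$ and $\alpha\in\R^d_{>0}$ be arbitrary, as in \citet{af}. Put
\[
R=\max_{i,j}|x_{ij}|,\qquad\Phi=\phi_\alpha(\beta^\alpha),\qquad M=2\Phi+2\|\beta^\alpha\|_1+4\|\alpha\|^2 .
\]
We write $X_S$ and $r_S$ for the rows indexed by $S$.

\begin{theorem}\label{thm:small}
Let $1\le m\le n$ and $0<\varepsilon:=\rho R^2M\le1/12$. Then $\rho$ is regular for $m$-SAM and $\aeff=\alpha\odot e^{-\rho\Delta}$, where
\[
\Big\|\Delta-\frac1{m^2}\int_0^\infty\E_S(X_S^\top r_S)^2dt\Big\|_1\le\frac{3\varepsilon\|X\|^2\Phi}m,\qquad
\frac\Phi{8(1+6\varepsilon)}\le\int_0^\infty L\,dt\le\frac\Phi{8(1-6\varepsilon)} .
\]
If $\|XX^\top/d-I\|\le\delta\le1$, then $\|\Delta\|_1=(1+O(\delta+\varepsilon))\,d\Phi/(2m)$, with an absolute implied constant.
\end{theorem}

The last formula does not depend on the trajectory, so different values of $m$ can be compared directly. For Gaussian inputs with $d\gg n$ we have $\delta=O(\sqrt{n/d})$ with high probability. This proves the factor $n$ between $1$-SAM and $n$-SAM predicted by \citet{af}.

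\section{Conclusions}

The shrinkage found by \citet{af} is the beginning of a path that, under \textbf{(A1--A3)}, reaches $\ell_1$ minimization at a finite radius from any initialization scale. This gives a separation in test error between $1$-SAM and $n$-SAM. Several questions remain. Our large-radius results concern unnormalized SAM in continuous time on sign designs. Theorem~\ref{thm:sep} needs signals without dominant entries, its constants are large, and its lower bound does not cover all radii of $n$-SAM. We also do not bound the width of the interval of radii on which $1$-SAM reaches a given accuracy from a large initialization. This interval may be very narrow.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section*{Organization of the appendix}
\begin{itemize}
\item App.~\ref{app:dyn}: exact equations of the flow and properties of regular radii.
\item App.~\ref{app:main}: proof of Theorem~\ref{thm:main}.
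\item App.~\ref{app:sep}: proof of Theorem~\ref{thm:sep}.
\item App.~\ref{app:conv}: proofs of Theorems~\ref{thm:power} and~\ref{thm:small}.
\end{itemize}

\section{Exact Dynamics of the SAM Flow}\label{app:dyn}

\subsection{General Designs}

Let $a=w_+^2+w_-^2$ and $N=\|a\|_1=\|w\|^2$, so that $|\beta|\le a$. The ascent step on $S$ replaces $w_\pm$ by $w_\pm\odot(1\mp u_S)$ and $r_S$ by $q_S$, where
\begin{equation}\label{eq:q}
u_S=\frac\rho mX_S^\top r_S,\qquad q_S=r_S+\frac\rho mX_S\diag(2a-\beta\odot u_S)X_S^\top r_S .
\end{equation}
The derivative of each weight is a multiple of that weight. Hence the weights stay positive, and
\[
\frac d{dt}\log w_\pm^2=\frac2m\E_S\big[(\pm1-u_S)\odot X_S^\top q_S\big].
\]
With $\theta=\log(w_+/w_-)$ and $s=\log(w_+\odot w_-)$ this reads
\begin{equation}\label{eq:ts}
\dot\theta=\frac2m\E_SX_S^\top q_S,\quad \dot s=-\frac2m\E_S[u_S\odot X_S^\top q_S],\quad \beta=2e^s\odot\sinh\theta,\quad a=2e^s\odot\cosh\theta .
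\end{equation}
Call $\zeta=(\zeta_+,\zeta_-)\in\R^{2d}_{\ge0}$ \emph{feasible} if $X(\zeta_+-\zeta_-)=y$. For feasible $\zeta$, the relative entropy
$G_\zeta(w)=\sum_{l=1}^{2d}[\zeta_l\log(\zeta_l/w_l^2)-\zeta_l+w_l^2]\ge0$, with $0\log0=0$, satisfies
\begin{equation}\label{eq:G}
\dot G_\zeta=\Big\langle w^2-\zeta,\frac d{dt}\log w^2\Big\rangle=-\frac2m\E_S\Big[\ip{r_S,q_S}+\ip{a-\zeta_+-\zeta_-,\,u_S\odot X_S^\top q_S}\Big].
\end{equation}
The function $x\mapsto\zeta_l\log(\zeta_l/x)-\zeta_l+x/2$ is at least $-\zeta_l\log2$, so
\begin{equation}\label{eq:coercive}
N\le2G_\zeta+(2\log2)\|\zeta\|_1 .
\end{equation}
Note also that $\E_S\|r_S\|^2=4mL$. For $\rho=0$ we get $\dot G_\zeta=-8L$, so $0$ is regular.

The first lemma identifies the limit. Its last step is the KKT argument of \citet{woodworth} and \citet{af}.

\begin{lemma}\label{lem:limit}
If $\rho$ is regular, then $w$ converges to a point with positive coordinates, and $\beta\to\beta^{\aeff(\rho)}$.
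\end{lemma}
\begin{proof}
The residual is Lipschitz in time and square integrable, so $r\to0$. On bounded sets $u_S$ and $q_S$ are $O(\|r\|)$. Hence $\dot s$ and $\dot G_\zeta$ are integrable, for every feasible $\zeta$. Let $\bar w$ be a limit point of $w$. It interpolates, and it is positive because $\bar w_+\odot\bar w_-=e^{s(\infty)}$. The function $G_{\bar w^2}(w(t))$ converges and tends to zero along a subsequence, so $w\to\bar w$. By (\ref{eq:ts}), $\nabla\phi_{\aeff}(\beta(\infty))=\theta(\infty)$ lies in the range of $X^\top$. This is the optimality condition for the strictly convex problem defining $\beta^{\aeff}$.
\end{proof}

The second lemma shows that convergence is stable under a change of radius.

\begin{lemma}\label{lem:open}
The regular radii form an open subset of $[0,\infty)$. On this set the trajectory depends continuously on $\rho$, uniformly over $t\in[0,\infty)$.
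\end{lemma}
\begin{proof}
Let $\rho_0$ be regular with limit $\bar w$. Put $\zeta=\bar w^2$ and consider $\rho\le\rho_0+1$. The sets $U_\eta=\{w>0:G_\zeta(w)<\eta\}$ are bounded neighborhoods of $\bar w$ whose diameters tend to zero with $\eta$. Near $\bar w$ we have $\|u_S\|_\infty\le2$, so (\ref{eq:q}) gives $\ip{r_S,q_S}\ge\|r_S\|^2$. The second term in (\ref{eq:G}) is $O(\|w-\bar w\|\,\|r\|^2)$. Thus $\dot G_\zeta\le-4L$ on $U_\eta$ for all small $\eta$. A trajectory that enters $U_\eta$ therefore stays there, and its radius is regular. Choose $T$ such that the trajectory for $\rho_0$ is in $U_\eta$ at time $T$. Both claims follow from continuous dependence on $\rho$ over $[0,T]$.
\end{proof}

\subsection{$1$-SAM on Sign Designs}

Let $m=1$, let $X$ be a sign design, and let $\alpha$ be a scalar. We rescale time to remove a factor $2/n$, and collect the perturbed residuals in $q\in\R^n$. Since $x_{ij}^2=1$, Eqs.~(\ref{eq:q})--(\ref{eq:G}) become
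\begin{gather}
q_i=(1+2\rho N+\rho^2r_i^2-\rho^2r_iy_i)\,r_i,\qquad \dot s=-\lambda\mathbf 1,\qquad\lambda:=\rho\ip{q,r},\label{eq:sign1}\\
\dot\beta=a\odot X^\top q-\lambda\beta,\qquad\dot N=\ip{X\beta,q}-\lambda N,\qquad
\dot G_\zeta=-\ip{q,r}\big(1+\rho N-\rho\|\zeta\|_1\big).\label{eq:sign2}
\end{gather}
Put $\tau(t)=\int_0^t\lambda$. Then $e^s=\alpha^2e^{-\tau}\mathbf 1$, and $\aeff=\alpha e^{-\tau(\infty)/2}$ for regular $\rho$.

Define the rescaled residual $v=\rho r/N$ and its norm $W=\|v\|$. We call a state \emph{tame} if $\rho Y\le1$ or $WY\le1$. In the first case $|\rho^2r_iy_i|\le(1+\rho^2r_i^2)/2$, and in the second $|\rho^2r_iy_i|\le\rho N$. So at a tame state
\begin{equation}\label{eq:tame}
q_i=\kappa_i(1+2\rho N+\rho^2r_i^2)\,r_i\quad\text{with }\kappa_i\in[\tfrac12,\tfrac32],\qquad\text{and}\qquad\ip{q,r}\ge\tfrac12\|r\|^2 .
\end{equation}

\section{Theoretical Analysis of the Critical Radius}\label{app:main}

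Throughout this section we assume \textbf{(A1--A3)} and set
\[
z=\ip{v,y}/\sqrt n,\qquad \xi=30P^{3/2}n^{-1/4}.
\]
Then $|z|\le W$. Since $Y\ge1$, \textbf{(A3)} gives $300P\xi\le0.9/Y^2$ and $\xi\le\xi Y<1$.

\para{Auxiliary lemmas.}
The next lemma is the key estimate. In the strip $|z|\le\xi$, a large rescaled residual can grow only if $z$ grows with it.

\begin{lemma}\label{lem:barrier}
Let $\rho\ge1/Y$. At a tame state of the flow with $|z|\le\xi\le W$ we have $\dot z>0$. If also $W\le1/Y$, then $\frac d{dt}W^2\le148P\dot z$.
\end{lemma}
\begin{proof}
Here $r\ne0$, so $\lambda>0$ by (\ref{eq:tame}). Put
\[
\hat a=a/N,\quad K=X\diag(\hat a)X^\top,\quad\pi=X\beta/N,\quad b=q/\ip{q,v}=Nq/\lambda,\quad\omega=\rho\lambda/N>0 .
\]
By (\ref{eq:sign2}), $\dot r=-NKq+\lambda(y-r)$. Substituting in $\dot v=(\rho/N)(\dot r-r\dot N/N)$ gives
\begin{equation}\label{eq:v}
\dot v=\omega\,(y-E),\qquad E=Kb+\rho^{-1}\ip{\pi,b}\,v .
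\end{equation}

\emph{Step 1: the vector $b$.}
By (\ref{eq:tame}), $q$ is a positive multiple of the vector with entries $\kappa_i(v_i+\gamma v_i^3)$, where $\gamma=N^2/(1+2\rho N)$. Using $\|v\|_{4/3}\le n^{1/4}W$ and $W\le n^{1/4}\|v\|_4$, we get a bound that is independent of $\gamma$:
\begin{equation}\label{eq:b}
\|b\|_{4/3}\le3\,\frac{\|v\|_{4/3}+\gamma\|v\|_4^3}{W^2+\gamma\|v\|_4^4}\le\frac{3n^{1/4}}W .
\end{equation}

\emph{Step 2: the matrix $K$.}
We have $y/N=\pi+v/\rho$. Pairing with $y$ and using \textbf{(A1)} and $\|\beta\|_1\le N$ gives $n/N\le P\sqrt n+\sqrt n\,\xi Y\le2P\sqrt n$. Therefore $\|\pi\|\le\sqrt n/N+W/\rho\le2P+WY$.

All coordinates of $s$ are equal, so (\ref{eq:ts}) gives $a_j-|\beta_j|\le2e^{s_j}\le N/d$. By \textbf{(A2)} and $n\le d$,
\[
\sqrt n\|\hat a\|\le\sqrt n\|\beta\|/N+1\le\|\pi\|+P+1 .
\]
Let $Q=5P+WY$. Applying \textbf{(A2)} again, with $\|\hat a\|_1=1$, we obtain for every $g\in\R^d$
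\begin{equation}\label{eq:K}
\|X(\hat a\odot g)\|\le Q\|g\|_\infty,\qquad\|X(\hat a\odot g)\|_\infty\le\|g\|_\infty,\qquad\|X(\hat a\odot g)\|_4\le\sqrt Q\|g\|_\infty .
\end{equation}
The third bound follows from the first two and $\|h\|_4^2\le\|h\|\|h\|_\infty$. The choices $g=\tanh\theta$ and $g=X^\top y$ give
\[
\|\pi\|_4\le\sqrt Q,\qquad\|Ky\|_4\le P\sqrt{nQ}.
\]
The choice $g=X^\top v$ gives $\|Kv\|\le Q\sqrt n\,W$. The $i$-th row of $K$ is $X(\hat a\odot x_i)$, which has norm at most $Q$, so $\|Kv\|_\infty\le QW$. Hence $\|Kv\|_4\le Qn^{1/4}W$.

\emph{Step 3: the derivative of $z$.}
Since $W\ge\xi$ and $\xi Y\le1$, we have $Q/W^2\le6P/\xi^2$. By (\ref{eq:b}) and H\"older's inequality,
\[
|\ip{y,E}|\le\big(\|Ky\|_4+\sqrt n\,\xi Y\|\pi\|_4\big)\frac{3n^{1/4}}W\le\frac{6Pn^{3/4}\sqrt Q}W\le\frac{6\sqrt6\,P^{3/2}n^{3/4}}\xi\le\frac n2 .
\]
So (\ref{eq:v}) gives $\dot z\ge\omega\sqrt n/2>0$.

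\emph{Step 4: the derivative of $W^2$.}
If $WY\le1$, then $Q\le6P$ and
\[
|\ip{v,E}|\le\big(Qn^{1/4}W+W^2Y\sqrt Q\big)\frac{3n^{1/4}}W\le6Q\sqrt n\le36P\sqrt n .
\]
Also $\ip{v,y}=\sqrt n\,z\le P\sqrt n$. Thus $\frac d{dt}W^2\le74P\omega\sqrt n\le148P\dot z$.
\end{proof}

As a consequence, a one-sided bound on $z$ keeps the flow tame.

\begin{lemma}\label{lem:confine}
If $\rho\ge1/Y$ and $z\le\xi$ on $[0,T]$, then $W<1/Y$ on $[0,T]$.
\end{lemma}
\begin{proof}
Since $r(0)=y$, we have $W(0)=z(0)\in(0,\xi]$. Suppose that $W$ first equals $1/Y$ at a time $t_1\le T$. The flow is tame on $[0,t_1]$. Whenever $z=-\xi$ on this interval, we have $W\ge\xi$ and hence $\dot z>0$. So $z>-\xi$ on $[0,t_1]$. Let $t_0$ be the last time before $t_1$ with $W=\xi$. Integrating Lemma~\ref{lem:barrier} over $[t_0,t_1]$ gives
\[
1/Y^2\le\xi^2+148P\cdot2\xi\le300P\xi\le0.9/Y^2,
\]
a contradiction.
\end{proof}

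\para{The shooting argument.}
We now vary the radius, as in the classical shooting method for ODEs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:open}, $\rho_c>0$, the function $\aeff$ is continuous on $[0,\rho_c)$, and $\rho_c$ is not regular if it is finite. Lemma~\ref{lem:limit} identifies the limits.

\emph{Step 1: every flow with $\rho<\rho_c$ is tame at all times.}
This is immediate for $\rho\le1/Y$, so suppose that $I=[1/Y,\rho_c)$ is nonempty. For $\rho\in I$, $N$ is bounded away from zero, $z(0)>0$ and $z(t)\to0$. Hence $Z(\rho)=\max_{t\ge0}z(t)$ is attained, and $Z$ is continuous on $I$ by Lemma~\ref{lem:open}.

At $\rho=1/Y$ all states are tame, so Lemma~\ref{lem:barrier} gives $\dot z>0$ whenever $z=\xi$. Thus $z$ cannot pass from $[\xi,\infty)$ to $(-\infty,\xi)$. Since $z\to0$, we get $Z(1/Y)<\xi$.

Suppose that $Z(\rho)=\xi$ for some $\rho\in I$. This flow is tame by Lemma~\ref{lem:confine}. At a time when $z=\xi$, Lemma~\ref{lem:barrier} gives $\dot z>0$, contradicting maximality. By the intermediate value theorem $Z<\xi$ on $I$, and Lemma~\ref{lem:confine} proves the claim.

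In particular $z(0)=\rho\sqrt n/(2d\alpha^2)<\xi$ on $I$, which gives the stated upper bound on $\rho_c$. Moreover, by (\ref{eq:tame}), $\tau$ is nondecreasing for every $\rho<\rho_c$. So $\aeff(\rho)\le\alpha=\aeff(0)$.

\emph{Step 2: $\tau$ is unbounded at $\rho_c$.}
Tameness is a closed condition. By continuous dependence, the flow with radius $\rho_c$ is tame on its maximal interval of existence. Suppose that $\tau$ is bounded on this interval. For any feasible $\zeta$, (\ref{eq:sign2}) and (\ref{eq:tame}) give $\dot G_\zeta\le\|\zeta\|_1\dot\tau$. By (\ref{eq:coercive}) the solution is bounded, and hence global. Since $\dot\tau\ge\rho_c\|r\|^2/2$, the loss is integrable. Then $\rho_c$ is regular, a contradiction.

\emph{Step 3: the limit.}
Given $\Lambda>0$, choose $T$ with $\tau(T)>\Lambda$ at radius $\rho_c$. The same inequality holds for all $\rho<\rho_c$ close enough to $\rho_c$. As $\tau$ is nondecreasing, these radii satisfy $\aeff(\rho)\le\alpha e^{-\Lambda/2}$. Hence $\aeff\to0$, and by continuity its range is $(0,\alpha]$.

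The convergence of the $\ell_1$ norm is now known from \citet{woodworth}; we include a short argument. Let $\beta=\beta^{\aeff}$ and $\ell=\|\beta\|_1\ge B$. The vector $\theta=\arcsinh(\beta/(2\aeff^2))$ lies in the range of $X^\top$, so it has the same inner product with every interpolator. Thus $\ip{\beta,\theta}\le B\|\theta\|_\infty$. Using $\log x\le\arcsinh(x/2)\le\log(1+x)$ and Jensen's inequality, we get
\[
\ell\log\frac\ell{d\aeff^2}\le B\log\Big(1+\frac\ell{\aeff^2}\Big).
\]
The ratio of the two logarithms tends to one as $\aeff\to0$, uniformly in $\ell\ge B$. Hence $\ell\to B$.
\end{proof}

\section{Comparison between $1$-SAM and $n$-SAM on Random Data}\label{app:sep}

In this section $C$ denotes absolute constants that may change from line to line. We may assume that $n$ exceeds any fixed constant, since otherwise the probability bound is vacuous.

\para{Properties of the design.}
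Besides Hoeffding's inequality we use two standard facts.
\begin{itemize}
\item Matrix deviation \citep{liaw}. Let $\Gamma$ have $p$ rows and independent uniform $\pm1$ entries, let $\mathcal T$ be a symmetric subset of the Euclidean unit ball, and let $g$ be a standard Gaussian vector. With probability at least $1-2e^{-t^2}$,
\[
\sup_{h\in\mathcal T}\big|\|\Gamma h\|-\sqrt p\|h\|\big|\le C\Big(\E\sup_{h\in\mathcal T}\ip{g,h}+t\Big).
\]
\item Talagrand's inequality \citep[Ch.~5]{vershynin}. A convex $1$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $2e^{-t^2/C}$.
\end{itemize}
With probability at least $1-C/n$,
\begin{equation}\label{eq:random}
\big|\|Xh\|-\sqrt n\|h\|\big|\le C\sqrt{\log d}\,\|h\|_1\ \ \forall h,\qquad Y\le2\sqrt{\log n},\qquad\|X^\top y-n\beta^*\|_\infty\le2\sqrt{n\log d},
\end{equation}
and
\begin{equation}\label{eq:random2}
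\|XX^\top-dI\|\le C\sqrt{nd},\qquad\|X^\top h\|_4\le C(d^{1/4}+\sqrt n)\|h\|\ \ \forall h .
\end{equation}
Indeed, the first bounds in (\ref{eq:random}) and (\ref{eq:random2}) are matrix deviation for $X$ on the $\ell_1$ ball and for $X^\top$ on the sphere. The other two bounds in (\ref{eq:random}) follow from Hoeffding's inequality and a union bound, after conditioning on $X_j$ in the case of $\ip{X_j,y}$. For a fixed unit vector $h$, the function $X\mapsto\|X^\top h\|_4$ is convex and $1$-Lipschitz, with mean at most $(3d)^{1/4}$. Talagrand's inequality and a $\frac12$-net of size $5^n$ give the last bound. We work on this event, which does not depend on $\alpha$. Since $\|\beta^*\|_1\le\sqrt k$, it implies $\sqrt n/2\le\|y\|\le2\sqrt n$.

\begin{proof}[Proof of Theorem~\ref{thm:sep}(i)]
Normalize $\|y\|=\sqrt n$. This changes $y$, $\alpha^2$ and $\rho$ by factors in $[\frac12,2]$. By (\ref{eq:random}) and the hypothesis on $\log d+n\|\beta^*\|_\infty^2$, \textbf{(A1)} and \textbf{(A2)} hold with $P=Cn^{1/12}$. Then $P^{5/2}Y^2\le Cn^{5/24}\log n$, so \textbf{(A3)} holds for large $n$. Theorem~\ref{thm:main} applies, with $P^{3/2}n^{-3/4}\le Cn^{-5/8}$.

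Let $J$ be the support of $\beta^*$. For $0\ne h\in\ker X$, (\ref{eq:random}) gives
\[
\|h_J\|_1\le\sqrt k\|h\|\le C\sqrt{k\log d/n}\,\|h\|_1<\|h\|_1/2 .
\]
Hence $\|\beta^*+h\|_1>\|\beta^*\|_1$, so $\beta^*$ is the only interpolator of $\ell_1$ norm $B$. By compactness, interpolators whose $\ell_1$ norms tend to $B$ converge to $\beta^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(ii)]
Let $N_0=2d\alpha^2\ge4n$ and $\eta=n^{-1/3}$, so that $\rho\le c\eta N_0$. Put $u=\rho X^\top r/n$ and $H_l=X\diag(la-\beta\odot u)X^\top$ for $l=1,2$. After removing the factor $2/n$ from time, (\ref{eq:q}) and (\ref{eq:ts}) give
\[
\dot\theta=X^\top q,\qquad\dot s=-u\odot X^\top q,\qquad\dot r=-H_1q,\qquad q=r+\frac\rho nH_2r .
\]
Consider the maximal initial time interval on which
\begin{equation}\label{eq:boot}
\|H_l-lN_0I\|\le\eta N_0,\qquad l=1,2 .
\end{equation}
At $t=0$ the inequality is strict, by (\ref{eq:random2}) and $d\ge n^2$. We show that it holds with $\eta/2$ on the whole interval.

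Let $\mu=1+2\rho N_0/n$. By (\ref{eq:boot}), $\|q-\mu r\|\le\eta\mu\|r\|$. For small $\eta$ this gives $\|q\|\ge\mu\|r\|/2$ and $\ip{r,H_1q}\ge N_0\|r\|\|q\|/2$. The residual does not vanish in finite time, since interpolators are equilibria. So $\frac d{dt}\|r\|\le-N_0\|q\|/2$, and
\begin{equation}\label{eq:length}
\|r\|\le2\sqrt n,\qquad\int\|q\|\,dt\le4\sqrt n/N_0,\qquad\|\theta\|_\infty\le4n/N_0\le1 .
\end{equation}
Completing the square in $\ip{X_j,r}$ gives
\[
\dot s_j=-\frac\rho n\ip{X_j,r}\big(\mu\ip{X_j,r}+\ip{X_j,q-\mu r}\big)\le\frac{\rho\ip{X_j,q-\mu r}^2}{4n\mu}\le\frac{\rho\eta^2\mu\|r\|^2}4\le\rho\eta^2\sqrt n\|q\| .
\]
Thus $\sigma=s-s(0)$ satisfies $\sigma_j\le4\rho\eta^2n/N_0\le4c\le1$. By (\ref{eq:ts}), the weights are bounded and
\[
|a_j-2\alpha^2|\le C\alpha^2(|\sigma_j|+|\theta_j|),\qquad|\beta_j|\le C\alpha^2|\theta_j| .
\]
Since $d\ge n^2$, (\ref{eq:random2}) and (\ref{eq:length}) give $\|u\|_4\le C\rho d^{1/4}/\sqrt n$ and $\int\|X^\top q\|_4\,dt\le Cd^{1/4}\sqrt n/N_0$. Consequently
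\[
\|\sigma\|+\|\theta\odot u\|\le C\sqrt d\,\rho/N_0,\qquad\|\theta\|\le C\sqrt{dn}/N_0 .
\]
By Cauchy--Schwarz and (\ref{eq:random2}), $\|X\diag(g)X^\top\|\le C\sqrt d\|g\|$ for every $g\in\R^d$. Taking $g=l(a-2\alpha^2\mathbf 1)-\beta\odot u$, we obtain
\[
\|H_l-lN_0I\|\le C\big(\rho+\sqrt n+N_0\sqrt{n/d}\big)\le CN_0(c\eta+n^{-1/2})\le\eta N_0/2
\]
for small $c$ and large $n$. So the solution is global and (\ref{eq:boot}) holds at all times. By (\ref{eq:length}) and $\|r\|\le2\|q\|$, the radius is regular. Finally, $\|\beta\|\le C\alpha^2\|\theta\|\le C\sqrt{n/d}$ at all times, and $\|\beta-\beta^*\|^2\ge1-2\|\beta\|$.
\end{proof}

\section{Convergence Proofs for Explicit Radii}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $0<\rho<1/B$. Since $Y\le B$, all states are tame. Let $\zeta_\pm$ be the positive and negative parts of a minimum $\ell_1$-norm interpolator. By (\ref{eq:sign2}), $\dot G_\zeta\le-(1-\rho B)\ip{q,r}$. Together with (\ref{eq:coercive}) and (\ref{eq:tame}), this shows that $\rho$ is regular. It also gives, as $\alpha\to0$,
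\[
\tau(\infty)\le\frac{\rho\,G_\zeta(w(0))}{1-\rho B}=\frac{\rho B}{1-\rho B}\log\frac1{\alpha^2}+O(1).
\]
This is the lower bound on $\aeff=\alpha e^{-\tau(\infty)/2}$.

Now fix any $\rho>0$ and put $\chi=1/(\rho B_0)-1$. At states with small $N$, (\ref{eq:sign1}) gives $r=y+O(N)$ and $q=y+O(N)$. So there are $N_1\in(0,B)$ and $C>0$, independent of $\alpha$, such that $N\le N_1$ implies $\lambda>0$ and
\[
\dot N\le N(\|X^\top q\|_\infty-\lambda)\le\dot\tau\,N(\chi+CN).
\]
If $\rho<1/B$, then $\chi>0$, and $N$ goes from $2d\alpha^2$ to a limit that is at least $B$. Integrating until $N$ first equals $N_1$, and using that $\tau$ is nondecreasing, gives
\[
\tau(\infty)\ge\int_{2d\alpha^2}^{N_1}\frac{dx}{x(\chi+Cx)}=\frac1\chi\log\frac1{\alpha^2}+O(1).
\]
Since $1+1/\chi=1/(1-\rho B_0)$, this is the upper bound on $\aeff$.

If $\rho>1/B_0$, then $\chi<0$. For small $\alpha$ the same differential inequality keeps $N\le2d\alpha^2$ at all times. Hence $\|r\|_\infty\ge Y-2d\alpha^2>0$.
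\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Consider a state with $N\le M$ and a feasible $\zeta$ with $\|\zeta\|_1\le M$. Then $\|r\|_\infty\le2RM$, so $\|u_S\|_\infty\le2\varepsilon\le1$. Since $\|X_S\diag(g)X_S^\top\|\le mR^2\|g\|_1$ for all $g$, (\ref{eq:q}) gives
\begin{equation}\label{eq:qr}
\|q_S-r_S\|\le3\varepsilon\|r_S\| .
\end{equation}
In the same way, the second inner product in (\ref{eq:G}) is at most $2\varepsilon\|r_S\|\|q_S\|\le3\varepsilon\|r_S\|^2$ in absolute value. Therefore
\begin{equation}\label{eq:two}
8(1-6\varepsilon)L\le-\dot G_\zeta\le8(1+6\varepsilon)L .
\end{equation}

For a given $\beta$, the minimum of $G_\zeta(w(0))$ over $\zeta_+-\zeta_-=\beta$ equals $\phi_\alpha(\beta)$. It is attained at $\zeta_\pm=\alpha^2\odot\exp(\pm\arcsinh(\beta/(2\alpha^2)))$. Let $\zeta^\alpha$ be this minimizer for $\beta=\beta^\alpha$. Then $G_{\zeta^\alpha}(w(0))=\Phi$ and $\|\zeta^\alpha\|_1\le\|\beta^\alpha\|_1+2\|\alpha\|^2$. By (\ref{eq:coercive}), $G_{\zeta^\alpha}\le\Phi$ implies $N<M$. By (\ref{eq:two}), $N\le M$ implies $\dot G_{\zeta^\alpha}\le0$. So $N<M$ at all times. Integrating (\ref{eq:two}) gives the upper bound on $\int L$, and hence regularity. For the lower bound, apply (\ref{eq:two}) with $\zeta=w(\infty)^2$. For this choice $G_\zeta$ decreases to zero from a value of at least $\phi_\alpha(\beta(\infty))\ge\Phi$.

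By (\ref{eq:ts}), $\Delta=m^{-2}\int_0^\infty\E_S[X_S^\top r_S\odot X_S^\top q_S]\,dt$. By (\ref{eq:qr}) and Cauchy--Schwarz, replacing $q_S$ by $r_S$ changes this vector in $\ell_1$ norm by at most
\[
\frac{3\varepsilon\|X\|^2}{m^2}\int_0^\infty4mL\,dt\le\frac{3\varepsilon\|X\|^2\Phi}m .
\]
If $\|XX^\top/d-I\|\le\delta\le1$, then $\|X\|^2\le2d$, and $\|X_S^\top r_S\|^2$ is within a factor $1\pm\delta$ of $d\|r_S\|^2$. The $\ell_1$ norm of the main term is thus within a factor $1\pm\delta$ of $(4d/m)\int_0^\infty L\,dt$. The bounds on the loss integral give the last claim.
\end{proof}

\end{document}
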